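\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\ml}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Oph}{\operatorname{Op}_\hbar}
\newcommand{\WF}{\operatorname{WF}}
\newcommand{\Cr}{\operatorname{Cr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Iq}{\mathcal{I}_{\mathrm{qu}}}
\newcommand{\Oi}{\mathcal{O}(\hbar^\infty)}

\begin{document}

\title[Semi-transparent mirrors and observability on $\IS^d$]{Semi-transparent mirrors and observability\\ for the Schr\"odinger equation on $\IS^d$}
\author{Claude}
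\date{Autonomous unpublished manuscript}

\begin{abstract}
On the round sphere, no smooth potential makes the Schr\"odinger evolution observable from an open set whose closure misses a closed geodesic. We ask whether a singular potential can. For every nonempty open set $\omega\subset\IS^2$, we construct a convex curve $\Gamma$, depending on $\omega$, such that the equation with potential $\alpha\delta_\Gamma$ is observable from $\omega$ in any time and for any real $\alpha\neq0$. The same holds on $\IS^d$, with a convex hypersurface, when $\omega\cup(-\omega)$ contains a great sphere of codimension two. Both facts follow from a criterion on the billiard map of $\Gamma$. We also prove that, among infinitesimally form bounded measures, only those with a $(d-1)$-rectifiable part can have such an effect.
\end{abstract}

\maketitle

\section{Introduction}

Consider, on the unit sphere $\IS^d\subset\IR^{d+1}$ with $d\geq2$, the Schr\"odinger equation
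\begin{equation}\label{e:schr}
i\partial_tu=\Big(-\frac12\Delta+\mu\Big)u,\qquad u|_{t=0}=u_0\in L^2(\IS^d),
\end{equation}
where the potential $\mu$ is a finite real Borel measure. We always assume that $\mu$ is \emph{admissible}, that is, infinitesimally form bounded: for every $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{e:adm}
\int|u|^2\,d|\mu|\leq\eps\|\nabla u\|_{L^2}^2+C_\eps\|u\|_{L^2}^2,\qquad u\in\ml{C}^\infty(\IS^d).
\end{equation}
The quadratic form $\frac12\|\nabla u\|^2+\int|u|^2d\mu$ on $H^1(\IS^d)$ then defines a selfadjoint operator $P_\mu$ with compact resolvent. Functions in $L^p$ with $p\geq d/2$ and $p>1$ are admissible. So are measures whose total variation on balls of radius $r$ is $\ml{O}(r^s)$ for some $s>d-2$, and in particular the surface measure $\delta_\Gamma$ of a smooth closed hypersurface $\Gamma$.

\subsection{Observability and geometric control}
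Equation~\eqref{e:schr} is \emph{observable} from an open set $\omega$ in time $T>0$ if, for some constant $C$,
\begin{equation}\label{e:obs}
\|u_0\|^2_{L^2(\IS^d)}\leq C\int_0^T\|e^{-itP_\mu}u_0\|^2_{L^2(\omega)}dt,\qquad u_0\in L^2(\IS^d).
\end{equation}
By duality~\cite{Li88}, this amounts to exact controllability in $L^2(\IS^d)$ by a source term in $L^2((0,T)\times\omega)$. Let $G(\IS^d)$ be the manifold of oriented closed geodesics and, for $F\subset\IS^d$, set
$$K_F:=\{\gamma\in G(\IS^d):\gamma\cap F=\emptyset\}.$$
For smooth potentials, \eqref{e:obs} holds in any time under the geometric control condition $K_\omega=\emptyset$, by a theorem of Lebeau~\cite{Le92}. It fails for all times when $K_{\overline\omega}\neq\emptyset$, see~\cite[Prop.~2.2]{MaRi16} and~\cite[Th.~2]{Ma20}. The potential plays no role in either statement.

Maci\`a and Rivi\`ere~\cite{MaRi17} showed that eigenfunctions behave differently: a smooth potential can make them uniformly observable from a set with $K_{\overline\omega}\neq\emptyset$, because the Hamiltonian flow of its Radon transform moves the closed geodesics. Maci\`a~\cite[Th.~3]{Ma20} then found potentials on $\IS^2$ for which any neighborhood of two given points suffices. At frequency $k$, however, this motion takes a time of order $k$, so it is of no help for~\eqref{e:obs}.

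\subsection{Observability and singular potentials}
This leads to the following question, which does not seem to have been considered. \emph{Can a singular potential do for the evolution what smooth potentials do for eigenfunctions, and what kind of singularity does it take?}

We show that a semi-transparent mirror $\mu=\alpha\delta_\Gamma$ can, however weak it is. On $\IS^2$, every nonempty open set becomes a control region for a suitable curve $\Gamma$. In the other direction, if an admissible $\mu$ has no $(d-1)$-rectifiable part, then $K_{\overline\omega}\neq\emptyset$ still rules out~\eqref{e:obs}.

The mechanism can be described informally as follows. A wave of frequency $k$ is reflected by $\Gamma$ with an amplitude of order $1/k$, but it crosses $\Gamma$ about $k$ times per unit of time, and on the sphere these reflections add up in phase. The amplitudes carried by the successive geodesics of a billiard trajectory thus obey a discrete Schr\"odinger equation on $\IZ$, with coefficients of order one. A solution of such an equation which vanishes at two adjacent sites during a time interval vanishes everywhere.

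\section{Statement of the main results}

We call \emph{convex mirror} the boundary $\Gamma$, assumed smooth, of a nonempty geodesically convex open set $\Omega$ whose closure lies in an open hemisphere. Let $G_\Omega$ be the open set of those $\gamma\in G(\IS^d)$ that meet $\Omega$. Such a geodesic meets $\Gamma$ at exactly two points, transversally. Reflecting it at the point where it leaves $\Omega$ gives a new element $\beta(\gamma)$ of $G_\Omega$, and the diffeomorphism $\beta:G_\Omega\to G_\Omega$ is the \emph{billiard map}. Its iterates $\beta^n(\gamma)$ are whole great circles, not only chords of $\Omega$.

\subsection{Observability with a convex mirror}

\begin{theo}\label{t:main}
Let $\omega\subset\IS^2$ be a nonempty open set. There is a real analytic, strictly convex mirror $\Gamma$ such that~\eqref{e:obs} holds with $\mu=\alpha\delta_\Gamma$, for every $\alpha\in\IR\setminus\{0\}$ and every $T>0$.

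The same is true on $\IS^d$ for every open set $\omega$ such that $\omega\cup(-\omega)$ contains a great sphere of dimension $d-2$.
\end{theo}

This is deduced from part (a) of the following criterion.

\begin{theo}\label{t:billiard}
Let $\Gamma=\partial\Omega$ be a convex mirror in $\IS^d$, let $\mu=\alpha\delta_\Gamma$ with $\alpha\in\IR\setminus\{0\}$, and let $\omega$ be an open set.

\noindent (a) Suppose that $K_\omega\subset G_\Omega$ and that, for every $\gamma\in K_\omega$, there is $n\in\IZ$ such that $\beta^n(\gamma)$ and $\beta^{n+1}(\gamma)$ both meet $\omega$. Then~\eqref{e:obs} holds for every $T>0$.

\noindent (b) Suppose that $K_{\overline\omega}$ contains either a geodesic disjoint from $\overline\Omega$, or a nonempty compact set $\ml{K}\subset G_\Omega$ with $\beta(\ml{K})=\ml{K}$. Then~\eqref{e:obs} fails for every $T>0$.
\end{theo}

Part (b) shows that the convex mirror in Theorem~\ref{t:main} has to depend on $\omega$. It also shows that, for $d\geq3$, no convex mirror gives observability from a small ball, since $\overline\omega$ must meet all the geodesics of a great hypersphere disjoint from $\overline\Omega$. We do not know whether other hypersurfaces can do so, and we do not decide the cases that lie between (a) and (b).

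\begin{rema}[Proof of Theorem~\ref{t:main} from Theorem~\ref{t:billiard}]\label{r:spiral}
We choose $\Gamma$ so that every unobserved reflection lowers an angular momentum. A great sphere of dimension $0$ is a pair of antipodal points, so it is enough to treat the second statement. Write $x=(x',z)\in\IR^d\times\IR$. A closed geodesic meets $\omega$ if and only if it meets $\tilde\omega:=\omega\cup(-\omega)$. After a rotation, there is $\kappa\in(0,1/2)$ with
$$\{x\in\IS^d:|x_1|\leq\kappa,\ |z|\leq\kappa\}\subset\tilde\omega.$$
Let $Y=x_1\partial_{x_2}-x_2\partial_{x_1}$, so that $Y\arctan(x_2/x_1)=1$ for $x_1\neq0$. By polynomial approximation in $\ml{C}^1(\IS^{d-1})$, there is an analytic $0$-homogeneous function $\vartheta$ on $\IR^d\setminus\{0\}$ with $Y\vartheta\geq1/2$ on $\{|x_1|\geq\kappa|x'|\}$. Set $\phi(x')=|x'|(1+\delta\vartheta(x'))$. We fix $\delta>0$ so small that $|x'|/2\leq\phi\leq2|x'|$ and that the Hessian of $\phi$ is positive definite on $(x')^\perp$. For $\eps>0$, define
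$$\Phi(x):=z-\eps\phi(x'),\qquad\Omega:=\{x\in\IS^d:\Phi(x)>0\}.$$
The central projection of $\Omega$ on $\{z=1\}$ is $\{\phi<1/\eps\}$, so $\Gamma=\partial\Omega$ is an analytic strictly convex mirror. It lies in $\{0<z\leq2\eps\}$. By homogeneity, the Euclidean gradient $\nabla\Phi=(0,1)+\ml{O}(\eps)$ is tangent to $\IS^d$ along $\Gamma$, and it is an inward normal. We now take $\eps$ small compared with $\kappa$.

Let $\gamma\in K_\omega$. It has a point where $x_1=0$, and $|z|>\kappa$ there. This point or its antipode is in $\Omega$, hence $K_\omega\subset G_\Omega$. Moreover, the conserved quantity $z^2+\dot z^2$ exceeds $\kappa^2$, so the unit velocity $v$ of $\gamma$ satisfies
\begin{equation}\label{e:angle}
|v\cdot\nabla\Phi|\geq\kappa/4\quad\text{on }\gamma\cap\Gamma.
\end{equation}
Suppose that no two consecutive geodesics of the orbit $\gamma_n=\beta^n(\gamma)$ both meet $\omega$. Then no reflection point lies in $\tilde\omega$. At these points we therefore have $|x_1|>\kappa$ and $Y\Phi=-\eps\delta|x'|Y\vartheta\leq-\eps\delta/4$. The bound~\eqref{e:angle} also holds there, because one of the two geodesics involved is in $K_\omega$ and reflection preserves $|v\cdot\nabla\Phi|$. The angular momentum $\ell:=Y\cdot v$ is constant along each geodesic, and the law of reflection gives
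$$\ell(\gamma_{n+1})-\ell(\gamma_n)=\frac{2|v\cdot\nabla\Phi|}{|\nabla\Phi|^2}\,Y\Phi\leq-\frac{\kappa\eps\delta}{16},\qquad n\in\IZ.$$
This contradicts $|\ell|\leq1$. Hence Theorem~\ref{t:billiard}(a) applies.
\end{rema}

\subsection{Potentials without rectifiable part}
We say that $\mu$ \emph{has no rectifiable part} if the restriction of $|\mu|$ to every $\ml{C}^1$ hypersurface (not necessarily closed) is singular with respect to the Hausdorff measure $\mathfrak{H}^{d-1}$.

\begin{theo}\label{t:nogo}
Let $\mu$ be an admissible measure on $\IS^d$ with no rectifiable part, and let $\omega$ be an open set with $K_{\overline\omega}\neq\emptyset$. There are $L^2$-normalized functions $u_n$ in the domain of $P_\mu$ and real numbers $E_n\to+\infty$ such that
$$\|(P_\mu-E_n)u_n\|_{L^2(\IS^d)}+\|u_n\|_{L^2(\omega)}\longrightarrow0.$$
In particular, \eqref{e:obs} fails for every $T>0$.
\end{theo}

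This covers every admissible function in $L^1(\IS^d)$. On $\IS^2$, it also covers the natural measure on a four-corner Cantor set drawn in a chart, although balls of radius $r$ centered on that set have mass comparable to $r$, exactly as for a curve. The difference between Theorems~\ref{t:main} and~\ref{t:nogo} is thus not a matter of size or of dimension.

\subsection{Relation with earlier work on singular potentials}
Observability with rough potentials has been studied on tori, where the aim is to show that estimates valid for the free equation persist~\cite{BBZ13,BuZh25}. On spheres, Verdasco~\cite{Ve26a,Ve26b} has studied the quantum limits of point perturbations, and of a rank one perturbation attached to a closed geodesic. These finite rank perturbations differ from multiplication by $\delta_\Gamma$.

The weak reflection produced by a conormal potential is analyzed by Gannot and Wunsch~\cite{GaWu23}. In Euclidean scattering, Galkowski and Smith~\cite{GaSm15} treat $\delta$ potentials by restriction estimates, as we do in paragraph~\ref{ss:clusters}, and Galkowski~\cite{Ga19} relates their resonances to the billiard map. That the time average of a restriction operator splits into a pseudodifferential part and a reflected part is due to Toth and Zelditch~\cite{ToZe13}. In their quantum ergodic restriction theorem the reflected part has to be eliminated, whereas here it produces observability.

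Three other ideas are borrowed. Passing from site to site along a chain is a familiar argument in the control of spin networks~\cite{BuGi07}. Spiral boundaries, akin to that of Remark~\ref{r:spiral}, are used in optical cavities~\cite{Ch03}. The splitting into small rank and small norm in paragraph~\ref{ss:nogo} comes from the theory of Toeplitz matrices~\cite{Ty96}.

\section{Spectral clusters and their microlocal properties}

Let $\ml{H}_k$ be the space of spherical harmonics of degree $k$, $N_k\asymp k^{d-1}$ its dimension and $\Pi_k$ the orthogonal projector onto it. On $\ml{H}_k$, one has
$$-\frac\Delta2=\lambda_k:=\frac{k(k+d-1)}2,\qquad A:=\Big(-\Delta+\frac{(d-1)^2}4\Big)^{1/2}=k+\frac{d-1}2=:\frac1\hbar.$$
Limits are taken as $k\to\infty$, and norms without subscript are $L^2$ norms or operator norms.

Write $\mu=\sigma m$, where $(m,\sigma)=(\delta_\Gamma,\alpha)$ for a mirror, and $m=|\mu|$, $\sigma=\pm1$ otherwise. Let $\tau:H^1(\IS^d)\to L^2(m)$ be the restriction map. Then $P:=P_\mu$ acts as $-\frac12\Delta+\tau^*\sigma\tau$, on those $u\in H^1$ for which the result is in $L^2$. We set
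$$W_k:=\Pi_k\tau^*\sigma\tau\Pi_k,\qquad R_k:=\sum_{j\neq k}\frac{\Pi_j}{\lambda_j-\lambda_k},\qquad M_k:=\tau R_k\tau^*.$$
The following identity will be used twice. If $w\in\ml{H}_k$ and $f\in L^2(m)$ satisfy $(1+M_k\sigma)f=\tau w$, then the function $u:=w-R_k\tau^*\sigma f$ is in $H^1$ and $\tau u=f$. It follows that $u$ is in the domain of $P$, with
\begin{equation}\label{e:corrector}
(P-\lambda_k)(w-R_k\tau^*\sigma f)=\Pi_k\tau^*\sigma f.
\end{equation}

\subsection{Averaged cutoffs}\label{ss:cutoffs}
We call \emph{cutoff} a classical pseudodifferential operator $B$ of order $0$ that commutes with $A$. By Egorov's theorem, its principal symbol $b$ and its microsupport $\WF(B)$ are invariant under the geodesic flow. We regard them as a function on $G(\IS^d)$ and a compact subset of $G(\IS^d)$. One has $B\Pi_k=\ml{O}(\hbar)$ if $b=0$, and $B\Pi_k=\Oi$ if $\WF(B)=\emptyset$.

Cutoffs are produced by Weinstein's averaging~\cite{We77}. If $S$ is any classical operator of order $0$, then
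$$\Iq(S):=\frac1{2\pi}\int_0^{2\pi}e^{-isA}Se^{isA}ds$$
is a cutoff, its symbol is the average of that of $S$ along the geodesics, and $\Iq(S)\Pi_k=\Pi_kS\Pi_k$. In particular, given a compact subset $\ml{K}$ of an open set $U\subset G(\IS^d)$, there is a cutoff with $0\leq b\leq1$, $\WF(B)\subset U$ and $\WF(1-B)\cap\ml{K}=\emptyset$. We express the last property by saying that $B=1$ near $\ml{K}$.

Another example is $L:=-iYA^{-1}$, with $Y$ as in Remark~\ref{r:spiral}. It is selfadjoint with symbol $\ell$. For smooth $g$, the operator $g(L)$ is a cutoff with symbol $g(\ell)$ and microsupport in $\ell^{-1}(\supp g)$~\cite[Ch.~XII]{Ta81}.

We recall the standard description of the kernel $\mathsf{K}_B(x,y)$ of
$$B\Pi_k=\frac1{2\pi}\int_{\IR/2\pi\IZ}e^{is(\hbar^{-1}-A)}B\,ds.$$
By propagation of singularities, $\mathsf{K}_B$ is $\Oi$ in $\ml{C}^\infty$ near any pair of points that do not lie on a common geodesic of $\WF(B)$. Near the diagonal, only small $s$ contribute. There, H\"ormander's parametrix~\cite{Ho68} represents $e^{-isA}B$ in local coordinates with a phase $\psi(x,y,\xi)-s\|\xi\|_y$, where $\psi=\la x-y,\xi\ra+\ml{O}(|x-y|^2|\xi|)$. Stationary phase in the variables $(s,\hbar\|\xi\|_y)$ gives, for $x$ close enough to $y$,
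\begin{equation}\label{e:kernel}
\mathsf{K}_B(x,y)=\frac{\hbar^{1-d}}{(2\pi)^d}\int_{S_y^*\IS^d}e^{i\psi(x,y,\xi)/\hbar}a_\hbar(x,y,\xi)\,d\xi+\Oi.
\end{equation}
Here $a_\hbar$ is a classical amplitude, $a_\hbar(y,y,\xi)=b(y,\xi)+\ml{O}(\hbar)$, and $a_\hbar$ can be taken to vanish when $(y,\xi)$ is outside a prescribed neighborhood of $\WF(B)$. Integration over the diagonal yields
\begin{equation}\label{e:szego}
N_k^{-1}\operatorname{Tr}(B\Pi_k)\longrightarrow\int_{G(\IS^d)}b\,d\gamma,
\end{equation}
where $d\gamma$ is the rotation invariant probability measure.

\begin{lemm}\label{l:product}
Let $B_1,B_2$ be cutoffs such that $\WF(B_1)$ and $\WF(B_2)$ have no unoriented geodesic in common. Then
$$|\mathsf{K}_{B_1}(y,x)\mathsf{K}_{B_2}(x,y)|\leq C\hbar^{2-2d}\big(1+\hbar^{-1}\dist(x,\{y,-y\})\big)^{-d}.$$
\end{lemm}

\begin{proof}
Both kernels are $\ml{O}(\hbar^{1-d})$, since the kernel of $\Pi_k$ equals $N_k/\operatorname{vol}(\IS^d)$ on the diagonal. Take disjoint open neighborhoods $U_j$ of $\WF(B_j)$ that are invariant under reversal of orientation. For $x\neq\pm y$, the great circle through $x$ and $y$ lies outside $U_j$ for some $j$, and we estimate the corresponding kernel.

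Fix a small $r>0$. If $\dist(x,\{y,-y\})\geq r$, this kernel is $\Oi$, uniformly by compactness. If $\dist(x,y)<r$, we use~\eqref{e:kernel}. On the support of the amplitude, $\xi$ makes an angle bounded from below with both directions of the great circle. The function $\psi/|x-y|$ is therefore bounded in $\ml{C}^\infty(S^*_y\IS^d)$, with gradient bounded from below on that support, and $d$ integrations by parts give the decay. The remaining case follows from $\mathsf{K}_B(x,-y)=(-1)^k\mathsf{K}_B(x,y)$.
\end{proof}

\subsection{Restriction to a convex mirror}\label{ss:restriction}
Until paragraph~\ref{ss:nogo}, $\mu=\alpha\delta_\Gamma$ with $\Gamma$ a convex mirror and $\alpha\neq0$. For $\ml{K}\subset G(\IS^d)$, let $\Cr(\ml{K})\subset T^*\Gamma$ be the set of all $(y,\xi|_{T_y\Gamma})$, where $y\in\Gamma$ and $(y,\xi)$ is the unit covector of a geodesic of $\ml{K}$. It is compact when $\ml{K}$ is. For $\gamma\in G_\Omega$, the set $\Cr(\gamma)$ consists of an entrance point $\rho_-(\gamma)$ and an exit point $\rho_+(\gamma)$. The maps $\rho_\pm$ are diffeomorphisms from $G_\Omega$ onto $\{(y,\eta):|\eta|<1\}$, and
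$$\rho_-\circ\beta=\rho_+.$$
For $\gamma\notin G_\Omega$, one has $\Cr(\gamma)\subset\{|\eta|=1\}$.

We use the semiclassical calculus on $\Gamma$~\cite[Ch.~8 and~14]{Zw12}. For normalized $w\in\ml{H}_k$, the function $Bw$ is microlocalized on the unit covectors of the geodesics of $\WF(B)$. Its restriction $\tau Bw$ is thus microlocalized on $\Cr(\WF(B))$. In other words, for $q\in\ml{C}_c^\infty(T^*\Gamma)$,
\begin{equation}\label{e:wf}
\begin{aligned}
\Oph(q)\tau B\Pi_k&=\Oi&&\text{if $q=0$ near }\Cr(\WF(B)),\\
(1-\Oph(q))\tau B\Pi_k&=\Oi&&\text{if $q=1$ near }\Cr(\WF(B)).
\end{aligned}
\end{equation}
Inserting $\Oph(q)+(1-\Oph(q))$ between $\tau^*$ and $\tau$, we deduce that
\begin{equation}\label{e:disjoint}
BW_kB'=\Oi\qquad\text{if }\Cr(\WF(B))\cap\Cr(\WF(B'))=\emptyset.
\end{equation}
A cutoff is called \emph{transverse} if its microsupport contains no geodesic tangent to $\Gamma$.

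\begin{lemm}\label{l:pdo}
Let $B$ be transverse. Then $\|\tau B\Pi_k\|=\ml{O}(1)$. Moreover, let $\chi$ be a smooth real function such that no geodesic of $\WF(B)$ meets $\Gamma\cap\supp\chi$ twice. Then $\chi\tau B\Pi_k\tau^*\chi$ is a compactly microlocalized semiclassical pseudodifferential operator on $\Gamma$, with principal symbol
\begin{equation}\label{e:symbol}
\frac{\chi(y)^2}{2\pi\sqrt{1-|\eta|^2}}\,\big(b\circ\rho_-^{-1}+b\circ\rho_+^{-1}\big)(y,\eta),
\end{equation}
extended by zero to $|\eta|\geq1$.
\end{lemm}

\begin{proof}
The kernel $\chi(x)\mathsf{K}_B(x,y)\chi(y)$ on $\Gamma\times\Gamma$ is $\Oi$ off the diagonal. Near the diagonal we use~\eqref{e:kernel} in Fermi coordinates. The amplitude vanishes near the covectors tangent to $\Gamma$. Each of the two remaining hemispheres of $S_y^*\IS^d$ is parametrized by $\eta=\xi|_{T_y\Gamma}$, with $d\xi=(1-|\eta|^2)^{-1/2}d\eta$. For $x,y\in\Gamma$, the phase can be written $\la x-y,\tilde\eta\ra$ with a smooth $\tilde\eta=\eta+\ml{O}(|x-y|)$. Taking $\tilde\eta$ as the new variable proves the second claim. Applied to $BB^*$, that claim shows that $\chi\tau B\Pi_k$ is bounded whenever $\supp\chi$ is small. A partition of unity gives the first claim.
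\end{proof}

Fix $T>0$. Consider sequences $w=(w_k)$ in $L^2((0,T);\ml{H}_k)$ and $f=(f_k)$ in $L^2((0,T)\times\Gamma)$ whose norms grow at most polynomially, where $k$ may run along a subsequence. Cutoffs act in the space variable, and convergence to $0$ is meant in $L^2$ of time and space.

We say that $w$ is \emph{small at} $\gamma$ if $Bw\to0$ for some cutoff $B$ with $b(\gamma)\neq0$. We say that $f$ is \emph{small at} $\rho\in T^*\Gamma$ if $Qf\to0$ for some semiclassical operator $Q$ of order $0$ that is elliptic at $\rho$. By the elliptic parametrix construction, the same then holds for all operators microsupported close enough to $\gamma$, respectively to $\rho$. By compactness of $G(\IS^d)$, a sequence $w$ which is small at every $\gamma$ tends to $0$.

\begin{lemm}\label{l:three}
Let $\gamma\in G_\Omega$, write $\Cr(\gamma)=\{\rho,\rho'\}$ in either order, and let $\gamma'$ be the other geodesic with $\rho\in\Cr(\gamma')$. Suppose that $\|w_k(t)\|\leq1$ for all $k$ and $t$.

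\noindent (i) If $w$ is small at $\gamma$ and at $\gamma'$, then $\tau w$ is small at $\rho$.

\noindent (ii) If $w$ is small at $\gamma'$ and $\tau w$ is small at $\rho$, then $w$ is small at $\gamma$.

\noindent (iii) If $\Pi_k\tau^*f$ is small at $\gamma$ and $f$ is small at $\rho'$, then $f$ is small at $\rho$.
\end{lemm}

\begin{proof}
Fix a real $\chi\in\ml{C}^\infty(\IS^d)$ equal to $1$ near the base point of $\rho$ and to $0$ near that of $\rho'$. Lemma~\ref{l:pdo} applies to $\chi$ and to every cutoff microsupported close enough to $\gamma$.

Take transverse cutoffs $B$ and $B'$ with small disjoint microsupports, equal to $1$ near $\gamma$ and $\gamma'$ respectively. As $\rho\notin\Cr(\WF(1-B-B'))$, it follows from~\eqref{e:wf} that
\begin{equation}\label{e:split}
Q\tau w=Q\tau Bw+Q\tau B'w+\Oi
\end{equation}
for every $Q$ microsupported in a small neighborhood $O$ of $\rho$. Note that $Bw\to0$ implies $\tau Bw\to0$: indeed $\tau Bw=\tau\tilde B\Pi_kBw+\Oi$ for a transverse $\tilde B$ equal to $1$ near $\WF(B)$. The same applies to $B'$, and (i) follows.

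Under the assumptions of (ii), we can choose $B'$ and then $O$ so that~\eqref{e:split} gives $Q\tau Bw\to0$ for all such $Q$. Let $B_1$ be a cutoff with $b_1(\gamma)\neq0$, and set $q=b_1\circ\rho_\pm^{-1}$, where the sign is fixed by $\rho=\rho_\pm(\gamma)$. We take $\WF(B_1)$ so close to $\gamma$ that $\supp q\subset O$. Consider
$$S:=\chi\tau B_1B\Pi_k-\Oph(q)\chi\tau B\Pi_k.$$
Lemma~\ref{l:pdo} applies to each of the four terms of $SS^*$. Only the branch $\rho_\pm$ contributes to~\eqref{e:symbol}, so the principal symbol of $SS^*$ contains the factor $|b_1\circ\rho_\pm^{-1}-q|^2=0$. Thus $\|S\|=\ml{O}(\hbar^{1/2})$, and $\tilde w:=B_1Bw$ satisfies $\chi\tau\tilde w\to0$.

It remains to recover $\tilde w$ from its restriction. The current $J=\operatorname{Im}(\overline{\tilde w}\,\hbar\nabla\tilde w)$ is divergence free, because $\tilde w(t)\in\ml{H}_k$. With $\nu$ the outward unit normal, this gives
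$$\int_\Gamma\chi\,J\cdot\nu=\int_\Omega\nabla\chi\cdot J.$$
One has $|\hbar\nabla\tilde w|^2=\sum_{i<j}|(x_i\partial_j-x_j\partial_i)A^{-1}\tilde w|^2$, and the operators in this sum are cutoffs. By Lemma~\ref{l:pdo}, the left side is therefore $\ml{O}(\|\chi\tau\tilde w\|)$.

On the right side, $\mathbf{1}_\Omega\nabla\chi$ coincides near the curve $\gamma$ with a smooth vector field $Z$, since $\nabla\chi$ vanishes near $\gamma\cap\Gamma$. If $\WF(B_1)$ is close enough to $\gamma$, the right side equals $\operatorname{Re}\la\Iq(-iZA^{-1})\tilde w,\tilde w\ra+\Oi$. At any $\gamma''$ near $\gamma$, the symbol of this averaged operator is $\frac1{2\pi}\int_{\gamma''\cap\Omega}d\chi=\pm\frac1{2\pi}$. Hence
$$\|\tilde w(t)\|^2\leq C\|\chi\tau\tilde w(t)\|+C\hbar,$$
and integration in $t$ proves (ii).

For (iii), choose $q,q'\in\ml{C}_c^\infty(T^*\Gamma)$ equal to $1$ near $\rho$ and $\rho'$ respectively, with small disjoint supports, so that $\chi=1$ near the projection of $\supp q$ and $\Oph(q')f\to0$. Then choose a cutoff $B$ with $b(\gamma)\neq0$, microsupported so close to $\gamma$ that $B\Pi_k\tau^*f\to0$ and $q+q'=1$ near $\Cr(\WF(B))$. The adjoint of~\eqref{e:wf} and the boundedness of $B\Pi_k\tau^*$ give $B\Pi_k\tau^*\chi\Oph(q)f\to0$. Applying the bounded operator $\chi\tau B^*\Pi_k$, we obtain
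$$(\chi\tau B^*B\Pi_k\tau^*\chi)\Oph(q)f\longrightarrow0.$$
By~\eqref{e:symbol}, the operator acting on $f$ is elliptic at $\rho$.
\end{proof}

\subsection{Spectral clusters}\label{ss:clusters}
Near the tangent geodesics we only need the restriction estimate of Burq, G\'erard and Tzvetkov~\cite[Th.~1 and~3]{BGT07}: for a smooth closed hypersurface,
\begin{equation}\label{e:bgt}
\|\tau\Pi_j\|_{L^2(\IS^d)\to L^2(\Gamma)}\leq C(1+j)^{1/4}.
\end{equation}
Since $|\lambda_j-\lambda_k|\geq\frac12|j-k|(j+k)$, summation over $j\neq k$ gives
\begin{equation}\label{e:resolvent}
\|R_k\|\leq Ck^{-1},\qquad\|\tau R_k\|=\|\tau R_k^2\tau^*\|^{1/2}\leq Ck^{-3/4},\qquad\|M_k\|\leq Ck^{-1/2}\log k.
\end{equation}

Let $Pu=\lambda u$ with $u\neq0$ and $\lambda$ large, and let $\lambda_k$ be a free eigenvalue nearest to $\lambda$. Then $|\lambda_j-\lambda|\geq\frac12|\lambda_j-\lambda_k|$, so~\eqref{e:resolvent} also holds for $R_k(\lambda):=\sum_{j\neq k}(\lambda_j-\lambda)^{-1}\Pi_j$. With $w=\Pi_ku$, the eigenvalue equation reads
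$$u=w-\alpha R_k(\lambda)\tau^*\tau u,\qquad(\lambda-\lambda_k)w=\alpha\Pi_k\tau^*\tau u.$$
The first identity gives $\|\tau u\|\leq2\|\tau w\|\leq Ck^{1/4}\|w\|$, and consequently $w\neq0$. The second one then gives $|\lambda-\lambda_k|\leq C_0k^{1/2}$.

For large $k$ these windows are disjoint, and we denote by $\ml{E}_k$ the spectral subspace of $P$ associated with the $k$-th one. If $u\in\ml{E}_k$ is normalized, then $v:=u-\Pi_ku$ satisfies
$$v=R_k(P-\lambda_k)u-\alpha R_k\tau^*(\tau\Pi_ku+\tau v),\qquad\|(P-\lambda_k)u\|\leq C_0k^{1/2}.$$
We apply $\tau$, use~\eqref{e:bgt} and~\eqref{e:resolvent}, and absorb the term $\alpha M_k\tau v$. This gives the first of the following bounds, and the identity above then gives the second:
\begin{equation}\label{e:close}
\|\tau v\|\leq Ck^{-1/4}\log k,\qquad\|v\|\leq Ck^{-1/2}.
\end{equation}

\subsection{Propagation along the billiard map}\label{ss:propagation}
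Assume the hypotheses of Theorem~\ref{t:billiard}(a). We claim that, for every $T>0$, there is $c_T>0$ such that, for all large $k$,
\begin{equation}\label{e:cluster-obs}
c_T\|u_0\|^2\leq\int_0^T\|e^{-itP}u_0\|^2_{L^2(\omega)}dt,\qquad u_0\in\ml{E}_k.
\end{equation}
If not, along a subsequence there are normalized $u_k(t)=e^{-it(P-\lambda_k)}u_k(0)\in\ml{E}_k$ that tend to $0$ in $L^2((0,T)\times\omega)$. Set $w_k=\Pi_ku_k$. By~\eqref{e:close}, $\|w_k(t)\|\to1$ uniformly in $t$, and $w\to0$ in $L^2((0,T)\times\omega)$. We reach a contradiction by showing that $w$ is small at every geodesic.

\emph{Step 1: $w$ is small at every $\gamma\notin K_\omega$.} Take $0\leq\theta\in\ml{C}_c^\infty(\omega)$, positive somewhere on $\gamma$. The cutoff $\Iq(\theta)$ is elliptic at $\gamma$, and $\Iq(\theta)w=\Pi_k(\theta w)\to0$.

\emph{Step 2: if $w$ is small at $\gamma\in G_\Omega$, so is $W_kw$.} Let $B$ be any cutoff with $\WF(B)\subset G_\Omega$. Choose $B^\sharp$ with $\WF(B^\sharp)\subset G_\Omega$, equal to $1$ near $\bigcup_{|n|\leq1}\beta^n(\WF(B))$. By~\eqref{e:disjoint} and Lemma~\ref{l:pdo},
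\begin{equation}\label{e:sharp}
BW_k=BW_kB^\sharp+\Oi=\ml{O}(1).
\end{equation}
Projecting the equation on $\ml{H}_k$ gives $i\partial_tw=W_kw+\alpha\Pi_k\tau^*\tau(u-w)$. Since $B\Pi_k\tau^*$ is bounded, \eqref{e:close} implies that
\begin{equation}\label{e:effective}
i\partial_tBw=BW_kw+o(1),\quad\text{uniformly in }t.
\end{equation}
Hence $Bw$ is Lipschitz in $t$, uniformly in $k$. The same holds for $B^\sharp w$, so~\eqref{e:sharp} shows that $BW_kw$ is uniformly Lipschitz up to an error $\Oi$. Averaging~\eqref{e:effective} over $[t,t+\delta]$, we find
$$BW_kw(t)=\frac i\delta\big(Bw(t+\delta)-Bw(t)\big)+\ml{O}(\delta)+o(1).$$
Now let $B$ be elliptic at $\gamma$, with $Bw\to0$. The upper limit of the norm of $BW_kw$ in $L^2((0,T-\delta)\times\IS^d)$ is then $\ml{O}(\delta)$, and the remaining time interval contributes $\ml{O}(\delta^{1/2})$. As $\delta$ is arbitrary, $BW_kw\to0$.

\emph{Step 3: if $w$ is small at $\gamma\in G_\Omega$ and at $\beta^{\mp1}(\gamma)$, it is small at $\beta^{\pm1}(\gamma)$.} By Lemma~\ref{l:three}(i), $\tau w$ is small at $\rho_\mp(\gamma)$. By Step 2, and because $\alpha\neq0$, the sequence $\Pi_k\tau^*(\tau w)$ is small at $\gamma$. Lemma~\ref{l:three}(iii) shows that $\tau w$ is small at $\rho_\pm(\gamma)$. The two geodesics through that point are $\gamma$ and $\beta^{\pm1}(\gamma)$, so Lemma~\ref{l:three}(ii) gives the claim.

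By hypothesis and Step 1, $w$ is small at two consecutive points of the orbit of any $\gamma\in K_\omega$. Finitely many applications of Step 3 show that it is small at $\gamma$. This proves~\eqref{e:cluster-obs}.

\subsection{Observability estimates}
We now complete the proof of Theorem~\ref{t:billiard}(a). Fix $T>0$ and $\theta\in\ml{C}_c^\infty((0,T);[0,1])$ equal to $1$ on an interval of length $T/2$. Let $u_0=\sum_{k\geq k_1}u_k(0)$, where $u_k(t)=e^{-it(P-\lambda_k)}u_k(0)\in\ml{E}_k$. Then
$$\int\theta(t)\|e^{-itP}u_0\|^2_{L^2(\omega)}dt=\sum_{j,k\geq k_1}\int e^{it(\lambda_j-\lambda_k)}\theta(t)\la\mathbf{1}_\omega u_k(t),u_j(t)\ra\,dt.$$
By~\eqref{e:cluster-obs}, the diagonal terms add up to at least $c_{T/2}\|u_0\|^2$. Each time derivative of $u_k$ costs a factor $C_0k^{1/2}$. After two integrations by parts, a term with $j\neq k$ is thus bounded by $C(j+k)^{-1}|j-k|^{-2}\|u_j(0)\|\|u_k(0)\|$. By Schur's test, these terms add up to at most $Ck_1^{-1}\|u_0\|^2$. For $k_1$ large, \eqref{e:obs} therefore holds on $\ml{F}^\perp:=\bigoplus_{k\geq k_1}\ml{E}_k$, where $\ml{F}$ is the sum of the eigenspaces of $P$ for a finite set $\Lambda$ of eigenvalues.

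The space $\ml{F}$ is handled by the compactness and uniqueness argument of~\cite{BLR92}. With $\pi_{\ml{F}}$ the orthogonal projector, we have for every $u_0$
$$\|u_0\|\leq C\|e^{-itP}u_0\|_{L^2((0,T)\times\omega)}+C\|\pi_{\ml{F}}u_0\|.$$
Suppose that~\eqref{e:obs} fails in time $2T$. By this inequality, a normalized sequence violating~\eqref{e:obs} has a convergent subsequence. Its limit $u_0\neq0$ satisfies $e^{-itP}u_0=0$ on $(0,2T)\times\omega$. For any $\zeta\in\ml{C}_c^\infty((0,T))$, the function
$$\prod_{\lambda\in\Lambda}(P-\lambda)\int\zeta(s)e^{-isP}u_0\,ds$$
belongs to $\ml{F}^\perp$. Integration by parts in $s$ shows that its evolution vanishes on $(0,T)\times\omega$, so it is zero. As $\zeta$ is arbitrary, $u_0\in\ml{F}$. By linear independence of the exponentials $e^{-it\lambda}$, some eigenfunction $u\neq0$ of $P$ vanishes on $\omega$.

The set $\omega$ is nonempty because $K_\omega\subset G_\Omega$, and $u$ is analytic off $\Gamma$. Hence $u$ vanishes on one of the two components of $\IS^d\setminus\Gamma$, and $\tau u=0$. But then $u$ is a spherical harmonic vanishing on an open set, which is impossible. Since $T$ was arbitrary, Theorem~\ref{t:billiard}(a) is proved.\qed

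\subsection{Trapped billiard trajectories}
Let us prove Theorem~\ref{t:billiard}(b). In the first case of the statement, let $\ml{K}$ consist of the given geodesic. In both cases, $\ml{K}$ contains no tangent geodesic, and $\Cr(\gamma)\cap\Cr(\ml{K})=\emptyset$ for $\gamma\notin\ml{K}$.

Say that a polynomially bounded sequence $w_k\in\ml{H}_k$ is \emph{carried by} $\ml{K}$ if $Bw_k=\Oi$ whenever $\WF(B)\cap\ml{K}=\emptyset$. Such a sequence is $\Oi$ on $\omega$. By~\eqref{e:disjoint}, $W_kw_k$ is again carried by $\ml{K}$. Fix a transverse $B_0$ equal to $1$ near $\ml{K}$. Then $\tau w_k=\tau B_0w_k+\Oi$ and $W_kw_k=B_0W_kB_0w_k+\Oi$, so Lemma~\ref{l:pdo} gives
$$\|\tau w_k\|+\|W_kw_k\|\leq C_1\|w_k\|+\Oi,$$
with $C_1$ independent of the sequence.

After a rotation, $\ml{K}$ contains the geodesic $\{\ell=1\}$. The normalized multiple $e_k$ of $(x_1+ix_2)^k$ satisfies $Le_k=k\hbar e_k$, so it is carried by $\ml{K}$. For fixed $n$ and $0\leq t\leq T$, put
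$$w(t)=\sum_{j=0}^n\frac{(-it)^j}{j!}W_k^je_k,\qquad f=(1+\alpha M_k)^{-1}\tau w,\qquad u=w-\alpha R_k\tau^*f.$$
Then $\|(i\partial_t-W_k)w\|\leq\eps_n+o(1)$, where $\eps_n=C_1(C_1T)^n/n!$. By~\eqref{e:resolvent}, $u-w$ and its time derivative tend to $0$, and $\|f-\tau w\|=\ml{O}(k^{-1/2}\log k)$. With~\eqref{e:corrector} and~\eqref{e:bgt}, this gives $(P-\lambda_k)u=W_kw+o(1)$. Duhamel's formula now yields
$$\sup_{0\leq t\leq T}\|e^{-itP}u(0)\|_{L^2(\omega)}\leq T\eps_n+o(1),\qquad\|u(0)\|\to1.$$
Since $\eps_n\to0$ as $n\to\infty$, the estimate~\eqref{e:obs} cannot hold.\qed

\subsection{The case of potentials without rectifiable part}\label{ss:nogo}
From now on, $\mu$ is as in Theorem~\ref{t:nogo}. No bound like~\eqref{e:bgt} is available, and we count dimensions instead. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the trace and Hilbert--Schmidt norms. For an operator $S$ on $\ml{H}_k$, set
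$$\mathbf{n}(S):=N_k^{-1}\inf\{\rk S'+\|S''\|_1:S=S'+S''\}.$$
This quantity is subadditive, and composition with uniformly bounded operators increases it at most by a constant factor. An operator $S$ has at most $\|S\|_p^p/s^p$ singular values larger than $s$, for $p=1,2$. In particular, if $\mathbf{n}(S_k)\to0$, then $S_k$ is the sum of an operator of rank $o(N_k)$ and an operator of norm $o(1)$.

For a finite real measure $\mu'$ of total variation $\|\mu'\|$, let $W_k(\mu')$ be the operator on $\ml{H}_k$ associated with the form $\int|w|^2d\mu'$, so that $W_k=W_k(\mu)$. The kernel of $\Pi_k$ is constant on the diagonal, hence
\begin{equation}\label{e:trace}
\|W_k(\mu')\|_1\leq CN_k\|\mu'\|,\qquad\|\tau\Pi_k\|_2^2\leq CN_k\|\mu\|.
\end{equation}
The next lemma says that $\mu$ reflects almost nothing.

\begin{lemm}\label{l:noreflection}
If $B_1,B_2$ are as in Lemma~\ref{l:product}, then $\mathbf{n}(B_1W_kB_2)\to0$.
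\end{lemm}

\begin{proof}
Fix $\eps\in(0,1)$. We first split $\mu$ according to its upper density
$$\Theta(x):=\limsup_{r\to0}r^{1-d}|\mu|(D(x,r)),$$
where $D(x,r)$ is the geodesic ball. Choose $s>0$ with $|\mu|(\{0<\Theta\leq s\})\leq\eps$. The set $\{\Theta>s\}$ has finite $\mathfrak{H}^{d-1}$ measure~\cite[Th.~6.9]{Mat95}. Let $\Sigma$ be a countable union of $\ml{C}^1$ hypersurfaces that maximizes $\mathfrak{H}^{d-1}(\Sigma\cap\{\Theta>s\})$. Then $\{\Theta>s\}\setminus\Sigma$ is purely unrectifiable, that is, it meets every $\ml{C}^1$ hypersurface in an $\mathfrak{H}^{d-1}$-null set. By assumption, the restriction of $|\mu|$ to $\Sigma$ is carried by an $\mathfrak{H}^{d-1}$-null set. Inner regularity thus provides a compact, purely unrectifiable set $F\subset\{\Theta>s\}$ with $|\mu|(\{\Theta>s\}\setminus F)\leq\eps$.

Next, for $r_0>0$ small enough, the set
$$F_0:=\{x:\Theta(x)=0\text{ and }|\mu|(D(x,r))\leq\eps r^{d-1}\text{ for all }r\leq2r_0\}$$
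satisfies $|\mu|(\{\Theta=0\}\setminus F_0)\leq\eps$. Therefore $\mu=\mu_0+\mu_1+\mu_2$, with $\mu_0=\mu|_{F_0}$, $\mu_1=\mu|_F$ and $\|\mu_2\|\leq3\eps$. By~\eqref{e:trace}, $\mathbf{n}(W_k(\mu_2))\leq C\eps$. Here and below, $C$ is independent of $\eps$.

For all $x\in\IS^d$ and $r\leq r_0$, one has $|\mu_0|(D(x,r))\leq\eps(2r)^{d-1}$. A dyadic decomposition gives, uniformly in $x$,
$$\int\big(1+\hbar^{-1}\dist(x,y)\big)^{-d}d|\mu_0|(y)\leq C\eps\hbar^{d-1}+C(\hbar/r_0)^d.$$
Combining this with Lemma~\ref{l:product}, we get
$$\|B_1W_k(\mu_0)B_2\|_2^2=\iint\mathsf{K}_{B_1^*B_1}(y,x)\mathsf{K}_{B_2B_2^*}(x,y)\,d\mu_0(x)d\mu_0(y)\leq(C\eps+o(1))N_k.$$
As $\|\cdot\|_1\leq N_k^{1/2}\|\cdot\|_2$ on $\ml{H}_k$, it follows that $\mathbf{n}(B_1W_k(\mu_0)B_2)\leq C\eps^{1/2}+o(1)$.

For $\mu_1$, we use the Besicovitch--Federer theorem~\cite[Th.~18.1]{Mat95}: if a Borel subset of $\IR^d$ is purely unrectifiable and has finite $\mathfrak{H}^{d-1}$ measure, then its orthogonal projection on almost every hyperplane is a null set. Equivalently, almost every line misses it. Central projections of hemispheres send geodesics to lines, so the compact set of geodesics that meet $F$ has measure zero. We can thus find a cutoff $B$, equal to $1$ near this set, with $\int|b|^2d\gamma\leq\eps^4$. The operator $1-B$ is smoothing near $F$, hence
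$$W_k(\mu_1)=W_k(\mu_1)B\Pi_k+\Oi.$$
By~\eqref{e:szego}, $\|B\Pi_k\|_1\leq N_k^{1/2}\|B\Pi_k\|_2\leq(\eps^2+o(1))N_k$. By~\eqref{e:trace}, $W_k(\mu_1)$ is the sum of an operator of rank at most $\eps N_k$ and an operator of norm at most $C/\eps$. Therefore $\mathbf{n}(W_k(\mu_1))\leq C\eps+o(1)$.

Altogether, $\limsup\mathbf{n}(B_1W_kB_2)\leq C\eps^{1/2}$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nogo}]
\emph{Step 1: a large space of approximate eigenvectors.} After a rotation, $\overline\omega$ misses the great circle in the $(x_1,x_2)$-plane, whose two orientations form the set $\{|\ell|=1\}$. Since $K_{\overline\omega}$ is open, it contains $\{|\ell|\geq c'\}$ for some $c'\in(0,1)$. Fix $c\in(c',1)$ and let
$$Q_k:=\mathbf{1}_{\{|L|\geq c\}}\Pi_k.$$
We compare $Q_k$ with smooth functions of $L$. By paragraph~\ref{ss:cutoffs}, $\|\mathbf{1}_\omega Q_k\|=\Oi$, and~\eqref{e:szego} gives $\rk Q_k\geq c_0N_k$ for some $c_0>0$ and all large $k$.

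For small $\eps>0$, take smooth even functions $g_1,g_2$ supported in $\{|s|<c\}$ and $\{|s|>c\}$, and equal to $1$ on $\{|s|\leq c-\eps\}$ and $\{|s|\geq c+\eps\}$ respectively. Lemma~\ref{l:noreflection} applies to $g_1(L)W_kg_2(L)$. The difference between this operator and
$$S_k:=(\Pi_k-Q_k)W_kQ_k$$
has rank at most twice the number of eigenvalues of $|L|$ on $\ml{H}_k$ that lie in $[c-\eps,c+\eps]$. The set $\{|\ell|=c\}$ has measure zero, so by~\eqref{e:szego} this number is an arbitrarily small fraction of $N_k$ when $\eps$ is small and $k$ is large. Hence $\mathbf{n}(S_k)\to0$, and we can write
$$S_k=S_k'+S_k'',\qquad\rk S_k'=o(N_k),\qquad\|S_k''\|=o(1).$$

By~\eqref{e:trace}, at least half of the eigenvalues of $Q_kW_kQ_k$ on the range of $Q_k$ lie in a fixed bounded interval. Fix $\delta>0$. By the pigeonhole principle, there are $c_1=c_1(\delta)>0$, a bounded real sequence $(a_k)$ and subspaces $\ml{V}_k$ of the range of $Q_k$ such that
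$$\dim\ml{V}_k\geq c_1N_k,\qquad\|(Q_kW_k-a_k)w\|\leq\delta\|w\|\quad\text{for }w\in\ml{V}_k.$$

\emph{Step 2: the coupling with other degrees.} By~\eqref{e:adm}, the operator $\tau A^{-1}$ is compact on $L^2$. The selfadjoint operators $AR_k$ are uniformly bounded and tend strongly to $0$, so $\|\tau R_k\|\to0$. Similarly, $A^2R_k$ is uniformly bounded on $\bigoplus_{j>2k}\ml{H}_j$, so the degrees $j>2k$ contribute to $M_k$ an operator of norm $o(1)$. By~\eqref{e:trace}, the other degrees contribute an operator of trace norm at most
$$\sum_{j\leq2k,\ j\neq k}\frac{CN_j}{|\lambda_j-\lambda_k|}\leq CN_k\frac{\log k}k.$$
Consequently,
$$M_k=M_k'+M_k'',\qquad\rk M_k'=o(N_k),\qquad\|M_k''\|=o(1).$$
Using~\eqref{e:trace} once more, we also write $\tau\Pi_k=T_k'+T_k''$ with $\rk T_k'\leq c_1N_k/4$ and $\|T_k''\|\leq C_\delta$.

\emph{Step 3: the quasimodes.} For $w\in\ml{V}_k$, set $f=(1+M_k''\sigma)^{-1}\tau w$. The equations
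$$S_k'w=0,\qquad T_k'w=0,\qquad M_k'\sigma f=0,\qquad(T_k')^*\sigma(f-\tau w)=0$$
impose at most $c_1N_k/2+o(N_k)$ linear conditions on $w$. For large $k$, they have a solution with $\|w\|=1$. For this solution, $\|\tau w\|\leq C_\delta$, $\|f-\tau w\|=o(1)$ and $(1+M_k\sigma)f=\tau w$. The function $u=w-R_k\tau^*\sigma f$ then satisfies $\|u-w\|=o(1)$ and, by~\eqref{e:corrector},
$$(P-\lambda_k)u=W_kw+(T_k'')^*\sigma(f-\tau w)=Q_kW_kw+o(1).$$
Thus $\|u\|\to1$, $\|u\|_{L^2(\omega)}\to0$ and $\|(P-\lambda_k-a_k)u\|\leq\delta+o(1)$. A diagonal extraction as $\delta\to0$ gives the sequence $(u_n,E_n)$. Finally, $\|e^{-itP}u_n-e^{-itE_n}u_n\|\leq|t|\,\|(P-E_n)u_n\|$, so this sequence violates~\eqref{e:obs} for every $T$.
\end{proof}

\begin{thebibliography}{GaWu23}

\bibitem[BLR92]{BLR92} C.~Bardos, G.~Lebeau, J.~Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992).

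\bibitem[BBZ13]{BBZ13} J.~Bourgain, N.~Burq, M.~Zworski, \emph{Control for Schr\"odinger operators on 2-tori: rough potentials}, J. Eur. Math. Soc. 15 (2013).

\bibitem[BuGi07]{BuGi07} D.~Burgarth, V.~Giovannetti, \emph{Full control by locally induced relaxation}, Phys. Rev. Lett. 99 (2007).

\bibitem[BGT07]{BGT07} N.~Burq, P.~G\'erard, N.~Tzvetkov, \emph{Restrictions of the Laplace--Beltrami eigenfunctions to submanifolds}, Duke Math. J. 138 (2007).

\bibitem[BuZh25]{BuZh25} N.~Burq, H.~Zhu, \emph{Observability of Schr\"odinger propagators on tori in rough settings}, arXiv:2509.23965.

\bibitem[Ch03]{Ch03} G.~D.~Chern et al., \emph{Unidirectional lasing from InGaN multiple-quantum-well spiral-shaped micropillars}, Appl. Phys. Lett. 83 (2003).

\bibitem[Ga19]{Ga19} J.~Galkowski, \emph{Distribution of resonances in scattering by thin barriers}, Mem. Amer. Math. Soc. 259 (2019).

\bibitem[GaSm15]{GaSm15} J.~Galkowski, H.~Smith, \emph{Restriction bounds for the free resolvent and resonances in lossy scattering}, Int. Math. Res. Not. (2015).

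\bibitem[GaWu23]{GaWu23} O.~Gannot, J.~Wunsch, \emph{Semiclassical diffraction by conormal potential singularities}, Ann. Sci. \'Ec. Norm. Sup\'er. 56 (2023).

\bibitem[H\"o68]{Ho68} L.~H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math. 121 (1968).

\bibitem[Le92]{Le92} G.~Lebeau, \emph{Contr\^ole de l'\'equation de Schr\"odinger}, J. Math. Pures Appl. 71 (1992).

\bibitem[Li88]{Li88} J.-L.~Lions, \emph{Exact controllability, stabilization and perturbations for distributed systems}, SIAM Rev. 30 (1988).

\bibitem[Ma20]{Ma20} F.~Maci\`a, \emph{Observability results related to fractional Schr\"odinger operators}, arXiv:2012.08778.

\bibitem[MaRi16]{MaRi16} F.~Maci\`a, G.~Rivi\`ere, \emph{Concentration and non-concentration for the Schr\"odinger evolution on Zoll manifolds}, Comm. Math. Phys. 345 (2016).

\bibitem[MaRi17]{MaRi17} F.~Maci\`a, G.~Rivi\`ere, \emph{Observability and quantum limits for the Schr\"odinger equation on $\IS^d$}, arXiv:1702.02066.

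\bibitem[Mat95]{Mat95} P.~Mattila, \emph{Geometry of sets and measures in Euclidean spaces}, Cambridge University Press, 1995.

\bibitem[Ta81]{Ta81} M.~Taylor, \emph{Pseudodifferential operators}, Princeton University Press, 1981.

\bibitem[ToZe13]{ToZe13} J.~Toth, S.~Zelditch, \emph{Quantum ergodic restriction theorems: manifolds without boundary}, Geom. Funct. Anal. 23 (2013).

\bibitem[Ty96]{Ty96} E.~Tyrtyshnikov, \emph{A unifying approach to some old and new theorems on distribution and clustering}, Linear Algebra Appl. 232 (1996).

\bibitem[Ve26a]{Ve26a} S.~Verdasco, \emph{High-energy eigenfunctions of point perturbations of the Laplacian on the spheres $\IS^2$ and $\IS^3$}, arXiv:2601.19701.

\bibitem[Ve26b]{Ve26b} S.~Verdasco, \emph{Quantum limits of the Laplacian perturbed along a geodesic on $\IS^2$}, arXiv:2606.10847.

\bibitem[We77]{We77} A.~Weinstein, \emph{Asymptotics of eigenvalue clusters for the Laplacian plus a potential}, Duke Math. J. 44 (1977).

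\bibitem[Zw12]{Zw12} M.~Zworski, \emph{Semiclassical analysis}, American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
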